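# Entropy Returns with a Recovering Variance Give $\tilde O(H^2\sqrt{SAT})$ Regret in Episodic MDPs with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the multistep entropy return of a Gaussian policy can drive provably efficient exploration when the mean and the variance have separate trust regions. Our policy draws a Gaussian score for each action and plays the largest. The variance of a score follows a prescribed rule: it is reset when its action is played and recovers slowly otherwise. The log standard deviation of the played score is the only bonus.

Consider an episodic MDP with $H$ layers, $S$ states in total, $A$ actions and unknown fixed transitions. Rewards in $[0,1]$ are chosen by an adaptive adversary and observed only along the trajectory. With high probability, the regret over $T$ episodes is $\tilde O(H^2\sqrt{SAT})$. This is optimal up to a factor $H$ and logarithms, whereas the earlier bounds known to us are linear in $S$. The method keeps no transition model, visit counts or past trajectories. The result extends to a known number of changes of the transitions, and to continuous problems with Lipschitz rewards and transitions. If the entropy is only a one-step bonus, the method can need exponentially many episodes.

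## KEYWORDS

Reinforcement learning, Trust region, Entropy return, Exploration, Adversarial MDP

## 1 INTRODUCTION

Trust region methods such as TRPO [16] and PPO [17] are standard tools of on-policy reinforcement learning. The analysis behind them, which goes back to conservative policy iteration [9], controls the effect of a small update. It does not show that the agent will find a reward that its current policy rarely reaches.

Methods with such a guarantee usually add an explicit bonus. Value-based methods compute it from visit counts [7], and policy-based methods from stored data or confidence sets [2, 3, 18]. The task is harder when an adversary chooses the rewards and the agent sees them only along its trajectory. For this setting Jin et al. [8] obtain regret $\tilde O(HS\sqrt{AT})$, where $S$ counts the states of all layers. The policy optimization method of Luo et al. [10] has leading term $\tilde O(H^2S\sqrt{AT})$. Both estimate the transition kernel. The lower bound is $\Omega(H\sqrt{SAT})$ [4], which leaves a factor $\sqrt S$. Tiapkin et al. [21] remove this factor for an oblivious adversary who reveals the whole reward table after each episode.

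Practice relies more often on entropy [5]. Ordinary entropy regularization does not direct the agent towards what it has not seen [14], and other objectives continue to be proposed [13]. Zou et al. [23] suggested a different use of entropy. They accumulate the entropy $\log\sigma$ of a Gaussian policy in a critic, give this return a large weight, and restrict the mean and the variance separately. They conclude that a multistep entropy return is more promising than a one-step bonus, but give no guarantee on exploration.

This paper proves such a guarantee for a method built from these ingredients. With unknown fixed transitions and adversarial bandit rewards, its regret is $\tilde O(H^2\sqrt{SAT})$. To our knowledge this is the first bound for that setting with the optimal dependence on $S$, $A$ and $T$. It improves on [8] when $S\gg H^2$. The main step shows that, under the trust regions, a critic that remembers only its last sample is optimistic on average over time. The agent never estimates how likely it is to reach a state.

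Our method differs from that of [23]. Its parameters are tables, its Gaussian is over action scores, and only the played score contributes entropy. Its variance is prescribed and records how long an action has gone unused, so the entropy is a recency bonus of the kind introduced by Sutton [20]. Three further ideas have precedents. Neu and Bartók [12] use waiting times as importance weights. Luo et al. [10] cancel errors at rarely visited states with a propagated bonus. Schneider and Zimmert [15] use a slowly moving policy to cope with an unknown context distribution.

## 2 PRELIMINARIES

### 2.1 Episodic Reinforcement Learning and Regret

The state space is a disjoint union of $H$ measurable layers. The first layer is a single state, and each step moves to the next layer. Before episode $t\le T$, the environment chooses a mean reward $r_t$ and a transition kernel $P_t$, possibly depending on all earlier episodes. The agent sees neither. Action $a$ in state $s$ yields a reward in $[0,1]$ with mean $r_t(s,a)$ and a next state with law $P_t(\cdot|s,a)$. Their joint law depends on the current episode only through $(s,a)$. Let $\mathcal F_t$ be the history before episode $t$, together with the environment's choice for that episode.

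Let $J_t(\pi)$ be the expected total reward of a policy $\pi$ under $(r_t,P_t)$, and let $G_t$ be the total reward that the agent collects. The regret on an interval $I$ of episodes is

$$\mathrm{Reg}(I)=\sup_\pi\sum_{t\in I}\big(J_t(\pi)-G_t\big).$$

To treat finite and continuous problems together, we let the agent work at a finite resolution.

**Assumption 1.** The layers are partitioned into $S$ measurable cells in total. There is a set $\mathcal A_0$ of $A\ge2$ actions and a measurable map $a\mapsto[a]$ from all actions to $\mathcal A_0$. For all $t$, all $a$, and all $s,s'$ in the same cell,

$$|r_t(s,a)-r_t(s',[a])|\le\Delta,\qquad \mathrm{TV}\big(P_t(\cdot|s,a),P_t(\cdot|s',[a])\big)\le\Delta .$$

In a finite MDP the cells are the states and $\Delta=0$. A *pair* $x=(c,a)$ consists of a cell and an action of $\mathcal A_0$. For a pair in layer $h$, put $H_x=H-h+1$. Note that $S\ge H$.

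### 2.2 Entropy Return and Conservative Updates

A one-dimensional Gaussian has entropy $\log\sigma$ plus a constant. A *one-step bonus* adds this term to the actor's objective at the current state. An *entropy return* also adds it to the critic's target, so that entropy at later states influences earlier decisions. In both cases the temperature $\alpha$ is its weight.

An update is *conservative* with parameter $\beta$ if $\pi_{\rm new}=(1-\beta)\pi_{\rm old}+\beta\pi'$ for some policy $\pi'$ [9]. Equivalently, $\pi_{\rm new}\ge(1-\beta)\pi_{\rm old}$ pointwise. We use this property to limit how fast any state can become rare.

## 3 SOFT POLICY WITH RECOVERING VARIANCE

### 3.1 Entropy Function and Soft Critic

For each pair the agent stores a mean $\mu_t(x)$, an entropy $E_t(x)=\log\sigma_t(x)$ and a critic value $X_t(x)$. Initially $\mu_1=0$, $E_1=H/\alpha$ and $X_1=0$.

In cell $c$ the agent draws independent scores $\mathcal N(\mu_t(c,a),\sigma_t(c,a)^2)$ for $a\in\mathcal A_0$ and plays the action with the largest score. Call the resulting policy $\pi_t$. The soft values are

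$$Q_t(x)=\min\{H_x,\;X_t(x)+\alpha E_t(x)\},\qquad V_t(c)=\sum_a\pi_t(a|c)\,Q_t(c,a). \tag{1}$$

The function $V_t$ is used only in the analysis. Both $Q_t$ and $V_t$ are zero after layer $H$.

Let $x_1,\dots,x_H$ be the pairs visited in episode $t$, with rewards $R_1,\dots,R_H$. Let $\mathbf 1_t(x)$ indicate that $x$ is visited. The critic overwrites the visited entries and keeps the others:

$$X_{t+1}(x_h)=Y_t(x_h):=R_h+Q_t(x_{h+1}). \tag{2}$$

The target contains the entropy of the next pair, and through it the entropies of later pairs. It lies in $[0,H_{x_h}]$.

The variance is reset by a visit and recovers at rate $\zeta$:

$$E_{t+1}(x)=\min\big\{(1-\mathbf 1_t(x))E_t(x)+\zeta,\;H/\alpha\big\}. \tag{3}$$

This is a clipped unit gradient step on $\zeta\sum_xE(x)-\frac12\sum_hE(x_h)^2$, which rewards entropy everywhere and penalizes it along the trajectory.

### 3.2 Separated Trust Regions

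The mean of every pair moves along its soft value and is kept within $B$ of the largest mean in its cell:

$$\tilde\mu=\mu_t+\eta Q_t,\qquad \mu_{t+1}(c,a)=\max\Big\{\tilde\mu(c,a),\;\max_{a'}\tilde\mu(c,a')-B\Big\}. \tag{4}$$

Each episode takes $O(SA)$ arithmetic operations. Given a failure probability $\delta\in(0,1)$ and a rate $\lambda\in[1/T,1/5]$, we set

$$\iota=\log\frac{3SAT^3}{\delta},\quad \eta=\frac{\lambda}{4H^2\sqrt\iota},\quad B=2\sqrt\iota,\quad \alpha\ge\frac{H^2\sqrt A}{\lambda},\quad \zeta=\frac{5\lambda H}{\alpha}. \tag{5}$$

Thus each mean moves by at most $\eta H$ per episode, and each $\log\sigma$ stays in $[0,H/\alpha]$. As in [23], the variance region is inversely proportional to the temperature.

Equations (1)–(3) combine into one recursion (see Appendix A):

$$Q_{t+1}(x)=\min\big\{H_x,\;\mathbf 1_t(x)Y_t(x)+(1-\mathbf 1_t(x))Q_t(x)+5\lambda H\big\}. \tag{6}$$

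Let $\bar\pi_t$ be the policy with means $\mu_t$ and unit variances. Let $p_t(x)$ and $\bar p_t(x)$ be the probabilities of visiting $x$ under $P_t$ with the policies $\pi_t$ and $\bar\pi_t$. The two trust regions make these probabilities stable.

**Lemma 3.1.** *In every cell, $\bar\pi_{t+1}\ge(1-\lambda/H)\bar\pi_t$ and $\mathrm{TV}(\pi_t,\bar\pi_t)\le\lambda/H$. Consequently $q_t=\bar p_t+2\lambda$ satisfies*

$$p_t+\lambda\le q_t\le p_t+3\lambda,\qquad\text{and}\qquad q_{t+1}\ge(1-\lambda)q_t\ \text{ if }P_{t+1}=P_t .$$

(See Appendix A for proof.)

### 3.3 Optimism on Average and the Regret Bound

Let $y_t(x)$ be the mean of the target $Y_t(x)$, given $\mathcal F_t$ and a visit to $x=(c,a)$. It is an average, over states $s$ in the cell $c$, of

$$r_t(s,a)+P_tV_t(s,a), \tag{7}$$

where $V_t$ is read as a function of the next state's cell. If $p_t(x)=0$, define $y_t(x)$ by (7) at a fixed state of $c$.

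A single sample is not a reliable estimate of $y_t(x)$. However, it stays in the table for about $1/p_t(x)$ episodes, so it enters $\sum_tQ_t(x)$ with roughly its importance weight. The danger is that the agent avoids a pair after a bad sample, which then stays too long. The trust regions limit this effect to the relative rate $\lambda$, and the recovery of the variance pays for it.

**Lemma 3.2.** *With probability at least $1-2\delta/3$, for every pair $x$ and every interval $I$ on which $P_t$ is constant,*

$$\sum_{t\in I}\big(y_t(x)-Q_t(x)\big)\le\frac{3H\iota}{\lambda}.$$

(See Appendix B for proof.)

The bound does not depend on how rarely $x$ is visited. The next lemma shows that this optimism is cheap along the agent's own trajectories. Here $c_1$ is the initial cell.

**Lemma 3.3.** *With probability at least $1-\delta/3$, for every interval $I$,*

$$\sum_{t\in I}\big(V_t(c_1)-G_t\big)\le SAH+5\lambda SAH|I|+H\sqrt{|I|\iota/2}.$$

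The means follow the soft values in every cell, whether or not it is visited.

**Lemma 3.4.** *For every pair $(c,a)$ and every interval $I$,*

$$\sum_{t\in I}\big(Q_t(c,a)-V_t(c)\big)\le\frac{16H^2\iota}{\lambda}+3\lambda|I|.$$

(See Appendix C for both proofs.) Together the lemmas give the main result.

**Theorem 3.5.** *Under Assumption 1, run (1)–(4) with the parameters (5). With probability at least $1-\delta$, simultaneously for all intervals $I\subseteq\{1,\dots,T\}$ on which $P_t$ is constant,*

$$\mathrm{Reg}(I)\le\frac{20H^3\iota}{\lambda}+7\lambda SAH|I|+SAH+H^2\Delta|I| .$$

(See Appendix D for proof.)

Apart from Assumption 1, nothing is required of the transitions outside $I$. No exploratory initial distribution is needed.

## 4 EVALUATION

We address three questions by proof and report no experiments. (a) How does the bound compare with earlier ones? (b) What is the role of the temperature? (c) Which components are needed? The proofs are in Appendix E.

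### 4.1 Comparative Evaluation

**Corollary 4.1.** *Under Assumption 1, fix $K\ge1$ and take $\lambda=H\sqrt{K\iota/(SAT)}$. If this is outside $[1/T,1/5]$, use any policy. With probability at least $1-\delta$, every partition of the episodes into at most $K$ intervals $I_k$ with constant transitions satisfies*

$$\sum_k\mathrm{Reg}(I_k)\le28H^2\sqrt{SAKT\iota}+H^2\Delta T .$$

The comparison policy may differ between intervals, and the agent is not told where they begin. For a finite MDP with fixed transitions, $K=1$ gives the last row below. Logarithms and lower-order terms are omitted.

| Method | Rewards | Estimates transitions | Regret |
|---|---|---|---|
| Jin et al. [8] | adversarial, bandit | yes | $HS\sqrt{AT}$ |
| Luo et al. [10] | adversarial, bandit | yes | $H^2S\sqrt{AT}$ |
| Tiapkin et al. [21] | oblivious, full table | yes | $\mathrm{poly}(H)\sqrt{SAT}$ |
| This paper | adversarial, bandit | no | $H^2\sqrt{SAT}$ |

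The lower bound $\Omega(H\sqrt{SAT})$ holds even for fixed rewards, when $T$ is large and $H$ is at least logarithmic in $S$ [4]. In continuous problems, the gain in $S$ becomes a gain in the exponent of $T$.

**Corollary 4.2.** *Let each layer be a subset of $[0,1]^{d_s}$, let the actions be $[0,1]^{d_a}$ with $d_a\ge1$, and put $D=d_s+d_a$. Suppose that the transitions are fixed, and that all $r_t$ and $P$ are 1-Lipschitz in $(s,a)$ for the sup norm, with total variation distance for $P$. On a suitable uniform grid, with probability at least $1-\delta$, the regret over $T\ge2$ episodes is at most*

$$C_D\,H^{5/2}\,T^{(D+1)/(D+2)}\sqrt{\log(HT/\delta)},$$

*where $C_D$ depends only on $D$.*

This is the optimal exponent for Lipschitz contextual bandits of total dimension $D$ [19]. Balancing an $S\sqrt{AT}$ bound against the same discretization error would give the larger exponent $(D+d_s+1)/(D+d_s+2)$ when $d_s\ge1$.

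### 4.2 Temperature Parameter Analysis

Theorem 3.5 holds for every sufficiently large temperature, with the product $\alpha\zeta$ fixed. The standard deviations then remain in the narrow range $[1,e^{H/\alpha}]$. Changes of the variance therefore have little direct effect on the noise. They matter because the critic reads them and passes them backwards. Indeed, the same proof applies if (6) is run directly, with unit variances.

Zou et al. also found that the entropy return needs a far larger weight than the one-step term. Their experiments share one variance among all states, so they do not test the mechanism studied here.

### 4.3 Component Analysis

Call an algorithm *local* if, as long as all observed rewards are zero, its action in layer $h$ depends only on its random bits and on the states and actions it has seen in layers $1,\dots,h$.

Replacing the target in (2) by $R_h+X_t(x_{h+1})$ turns the entropy return into a one-step bonus. The critic then stays zero until a reward is found. The resulting algorithm is local for every choice of its parameters.

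**Proposition 4.3.** *For every local algorithm and all $H\ge1$, $A\ge2$ and $T$, there is a deterministic MDP with $2H-1$ states and fixed rewards with the following property. An optimal policy earns 1 in every episode, but the algorithm earns a nonzero reward within $T$ episodes with probability at most $T/A^H$.*

Nor can the slowly moving mean be replaced by greedy choice.

**Proposition 4.4.** *Keep (1)–(3) with $\alpha\zeta<1$, but play an action that maximizes $Q_t$. On a two-armed bandit with fixed reward distributions, the expected regret is at least $(T-1)/20$.*

## 5 CONCLUSION

With a variance that recovers when unused, the entropy return gives a model-free, on-policy method whose regret in finite episodic MDPs with fixed transitions is optimal in $S$, $A$ and $T$, up to logarithms, even for adversarial rewards. The trust regions have a statistical role in this result: they let the time between visits stand in for an unknown visitation probability. A factor $H$ still separates our bound from the lower bound. We have not treated function approximation beyond state aggregation, or a variance trained by the gradient of the return.

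## 6 APPENDIX

### A. Proof of (6) and Lemma 3.1

**The recursion.** We have $\alpha\zeta=5\lambda H\le H$ and $X_t\ge0$. After a visit, $\alpha E_{t+1}=5\lambda H$, which gives (6). Without a visit, $X$ is unchanged. If the cap in (3) is not reached, $\alpha E$ grows by $5\lambda H$, which gives (6) again. If the cap is reached, both sides of (6) equal $H_x$.

**The means.** Fix a cell and omit it from the notation. By (4), the coordinates of $\mu_t$ always lie in an interval of length $B$. Hence $\max_{a'}\tilde\mu(a')-B\le\mu_t(a)+\eta H$ for every $a$, and

$$0\le\eta Q_t(a)\le\mu_{t+1}(a)-\mu_t(a)\le\eta H. \tag{8}$$

For a standard Gaussian vector $z$, let $W$ be the event that $a$ maximizes $\mu+z$. Put $w(\mu)=\Pr(W)\in(0,1)$ and $f(\mu)=\sqrt{2\log(1/w(\mu))}$. Jensen's inequality gives, for $\theta>0$,

$$\exp\big(\theta\,\mathbb E[z_a|W]\big)\le e^{\theta^2/2}/w .$$

Taking $\theta=f$ yields $\mathbb E[z_a|W]\le f$. Since $\partial w/\partial\mu(a)=w\,\mathbb E[z_a|W]\ge0$, we obtain $-1\le\partial f/\partial\mu(a)\le0$.

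The function $w$ is invariant under a common shift and nonincreasing in the other coordinates. So, if the coordinates of $\mu'-\mu$ lie in an interval of length $l$, then

$$f(\mu')\le f(\mu-l\,e_a)\le f(\mu)+l,$$

where $e_a$ is the unit vector of $a$. Comparison with $\mu=0$ gives $f(\mu_t)\le\sqrt{2\log A}+B\le4\sqrt\iota$ for all $t$. By (8), $f(\mu_{t+1})\le f(\mu_t)+\eta H$. Therefore

$$\log\frac{\bar\pi_t(a)}{\bar\pi_{t+1}(a)}=\frac{f(\mu_{t+1})^2-f(\mu_t)^2}{2}\le4\sqrt\iota\,\eta H=\frac\lambda H .$$

This proves the first claim.

**The variances.** For $E\ge0$,

$$D_{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,e^{2E})\big)=E+\tfrac12(e^{-2E}-1)\le E^2 .$$

Pinsker's inequality for the $A$ scores gives $\mathrm{TV}(\pi_t,\bar\pi_t)\le\sqrt A\,H/\alpha\le\lambda/H$.

**The visitation probabilities.** Coupling the actions over $H$ steps gives $|p_t-\bar p_t|\le\lambda$. If $P_{t+1}=P_t$, the trajectory law of $\bar\pi_{t+1}$ is at least $(1-\lambda/H)^H\ge1-\lambda$ times that of $\bar\pi_t$. Thus $\bar p_{t+1}\ge(1-\lambda)\bar p_t$, and the claims about $q_t$ follow. ∎

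### B. Proof of Lemma 3.2

Fix $x$ and omit it from the notation. Pass to the shortfalls

$$Z_t=H_x-Q_t,\qquad L_t=H_x-Y_t,\qquad \ell_t=H_x-y_t .$$

All three lie in $[0,H]$, and $L_t$ is needed only when $\mathbf 1_t=1$. The variables $Z_t,\ell_t,p_t,q_t$ are $\mathcal F_t$-measurable, and $\mathbb E[\mathbf 1_tL_t|\mathcal F_t]=p_t\ell_t$. We must show that $\sum_IZ_t\le\sum_I\ell_t+3H\iota/\lambda$.

**Step 1: a pathwise inequality.** For $u\in[0,H]$ we have $\max\{u-5\lambda H,0\}\le(1-5\lambda)u$. So (6) gives

$$Z_{t+1}\le(1-5\lambda)\big[\mathbf 1_tL_t+(1-\mathbf 1_t)Z_t\big].$$

Let $I=\{t_0,\dots,t_1\}$ have constant transitions. Put $\Phi_t=Z_t/q_t$ for $t\in I$, and $\Phi_{t_1+1}=Z_{t_1+1}/q_{t_1}$. By Lemma 3.1 and $(1-5\lambda)/(1-\lambda)\le1-4\lambda$,

$$\Phi_{t+1}\le(1-4\lambda)\,\frac{\mathbf 1_tL_t+(1-\mathbf 1_t)Z_t}{q_t}.$$

Subtracting $\Phi_t$ and using $4\lambda\ge4\lambda(1-4\lambda)$, we get

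$$\Phi_{t+1}-\Phi_t\le(1-4\lambda)\,\frac{\mathbf 1_tL_t-(\mathbf 1_t+4\lambda)Z_t}{q_t}.$$

Now sum over $I$. Since $\Phi_{t_1+1}\ge0$, $\Phi_{t_0}\le H/(2\lambda)$ and $1-4\lambda\ge1/5$,

$$\sum_{t\in I}\frac{(\mathbf 1_t+4\lambda)Z_t}{q_t}\le\sum_{t\in I}\frac{\mathbf 1_tL_t}{q_t}+\frac{5H}{2\lambda}. \tag{9}$$

**Step 2: the right side.** This step follows the implicit exploration argument of Neu [11]. Let $\xi_t=\lambda\mathbf 1_tL_t/(Hq_t)$, so that $0\le\xi_t\le\lambda/q_t\le1$. Then $e^{\xi_t}\le1+\xi_t(1+\lambda/q_t)$. Since $p_t\le q_t-\lambda$, we have $p_t(q_t+\lambda)\le q_t^2$, and hence

$$\mathbb E[e^{\xi_t}|\mathcal F_t]\le\exp(\lambda\ell_t/H).$$

For any fixed interval, iterated conditioning and Markov's inequality show that, with probability at least $1-e^{-\iota}$,

$$\sum_{t\in I}\frac{\mathbf 1_tL_t}{q_t}\le\sum_{t\in I}\ell_t+\frac{H\iota}{\lambda}. \tag{10}$$

**Step 3: the left side.** Let $\xi'_t=\lambda\mathbf 1_tZ_t/(Hq_t)\in[0,\lambda/q_t]$. Then $e^{-\xi'_t}\le1-\xi'_t\big(1-\lambda/(2q_t)\big)$. Since $p_t\le q_t$,

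$$\mathbb E[e^{-\xi'_t}|\mathcal F_t]\le\exp\Big(-\frac{\lambda(p_t-\lambda/2)Z_t}{Hq_t}\Big).$$

For any fixed interval, with probability at least $1-e^{-\iota}$,

$$\sum_{t\in I}\frac{\mathbf 1_tZ_t}{q_t}\ge\sum_{t\in I}\frac{(p_t-\lambda/2)Z_t}{q_t}-\frac{H\iota}{\lambda}. \tag{11}$$

**Step 4: conclusion.** Inequalities (10) and (11) do not require constant transitions. By a union bound, they hold for all $SA$ pairs and all intervals with probability at least $1-2\delta/3$.

On that event, insert them into (9). Because $p_t-\lambda/2+4\lambda\ge q_t$,

$$\sum_{t\in I}Z_t\le\sum_{t\in I}\ell_t+\frac{(2\iota+5/2)H}{\lambda}.$$

Finally, $T\ge5$ implies $\iota\ge5/2$. ∎

### C. Proof of Lemmas 3.3 and 3.4

**Lemma 3.3.** By (6),

$$Q_{t+1}(x)-Q_t(x)\le\mathbf 1_t(x)\big(Y_t(x)-Q_t(x)\big)+5\lambda H .$$

Sum over all pairs. The visited pairs contribute

$$\sum_{h=1}^H\big(R_h+Q_t(x_{h+1})-Q_t(x_h)\big)=G_t-Q_t(x_1).$$

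It follows that

$$Q_t(x_1)-G_t\le\sum_x\big(Q_t(x)-Q_{t+1}(x)\big)+5\lambda SAH .$$

Over an interval, the sum on the right telescopes to at most $SAH$.

Given $\mathcal F_t$, the variable $Q_t(x_1)$ lies in $[0,H]$ and has mean $V_t(c_1)$. By the Azuma–Hoeffding inequality, $\sum_I(V_t(c_1)-Q_t(x_1))\le H\sqrt{|I|\iota/2}$ with probability at least $1-e^{-\iota}$. A union bound over intervals completes the proof. ∎

**Lemma 3.4.** We use the smoothed maximum of Abernethy et al. [1]. The floor in (4) plays the role of the sharing step of Herbster and Warmuth [6].

Fix a cell and put $\Psi(\mu)=\mathbb E\max_a(\mu(a)+z_a)$. This function is convex, and $\nabla\Psi(\mu_t)=\bar\pi_t$. For all $t$ and $a$,

$$\mu_t(a)\le\Psi(\mu_t)\le\mu_t(a)+B+\sqrt{2\log A}\le\mu_t(a)+4\sqrt\iota .$$

Together with (8), this gives, for $I=\{t_0,\dots,t_1\}$,

$$\eta\sum_{t\in I}Q_t(a)\le\Psi(\mu_{t_1+1})-\Psi(\mu_{t_0})+4\sqrt\iota. \tag{12}$$

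A coordinate raised by the floor ends $B$ below the largest mean. Its probability under $\bar\pi_{t+1}$ is therefore at most $e^{-B^2/4}=e^{-\iota}$. By convexity and (8),

$$\Psi(\mu_{t+1})-\Psi(\mu_t)\le\langle\bar\pi_{t+1},\mu_{t+1}-\mu_t\rangle\le\eta\langle\bar\pi_{t+1},Q_t\rangle+\eta HAe^{-\iota}.$$

Lemma 3.1 gives $\mathrm{TV}(\bar\pi_{t+1},\pi_t)\le2\lambda/H$, so $\langle\bar\pi_{t+1},Q_t\rangle\le V_t+2\lambda$. Also $HAe^{-\iota}\le1/T\le\lambda$. Substitute these bounds into (12) and divide by $\eta$, noting that $4\sqrt\iota/\eta=16H^2\iota/\lambda$. ∎

### D. Proof of Theorem 3.5

We use the value decomposition of optimistic policy optimization [3, 18]. Work on the events of Lemmas 3.2 and 3.3. Fix an interval $I$ with common kernel $P$, and any policy $\pi$.

Let $\mathbb E^\pi$ average over a separate trajectory $(s_h,a_h)$ of $\pi$ under $P$, with the agent's history held fixed. Its law is the same for all $t\in I$. Write $c_h$ for the cell of $s_h$, and put $x_h^\pi=(c_h,[a_h])$. Telescoping gives

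$$J_t(\pi)-V_t(c_1)=\mathbb E^\pi\sum_{h=1}^H\big[r_t(s_h,a_h)+PV_t(s_h,a_h)-V_t(c_h)\big].$$

After the first layer, $V_t$ takes values in $[0,H-1]$. Assumption 1 and (7) therefore imply

$$r_t(s_h,a_h)+PV_t(s_h,a_h)\le y_t(x^\pi_h)+H\Delta .$$

Write

$$y_t(x^\pi_h)-V_t(c_h)=\big(y_t(x^\pi_h)-Q_t(x^\pi_h)\big)+\big(Q_t(x^\pi_h)-V_t(c_h)\big).$$

Sum over $t\in I$ inside $\mathbb E^\pi$, and apply Lemmas 3.2 and 3.4 to the two parts:

$$\sum_{t\in I}\big(J_t(\pi)-V_t(c_1)\big)\le H\Big(\frac{3H\iota}{\lambda}+\frac{16H^2\iota}{\lambda}+3\lambda|I|+H\Delta|I|\Big).$$

Add Lemma 3.3, using $\sqrt{|I|\iota/2}\le\lambda|I|/2+\iota/(4\lambda)$. The coefficient of $\iota/\lambda$ is $16H^3+3H^2+H/4\le20H^3$. The coefficient of $\lambda|I|$ is $5SAH+7H/2\le7SAH$. The bound does not depend on $\pi$, which proves the theorem. ∎

### E. Proofs for Section 4

**Corollary 4.1.** If $KSA>T$ or $\lambda>1/5$, the claimed bound exceeds the trivial bound $HT$. Otherwise $\lambda\in[1/T,1/5]$. Summing Theorem 3.5 over the intervals gives

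$$27H^2\sqrt{SAKT\iota}+KSAH+H^2\Delta T,$$

and $KSA\le\sqrt{SAKT}$. ∎

**Corollary 4.2.** Use $n=\lceil T^{1/(D+2)}\rceil\ge2$ intervals per coordinate, and let $[a]$ be the center of the grid cube containing $a$. Then $SA\le Hn^D$ and $\Delta\le1/n$. Apply Corollary 4.1 with $K=1$. ∎

**Proposition 4.3.** We use a combination lock, as in [22]. It has good states $g_1,\dots,g_H$, one bad state in each layer after the first, and a uniformly random word $w\in\mathcal A_0^H$. For $h<H$, action $w_h$ in $g_h$ leads to $g_{h+1}$. All other moves lead to the next bad state. The only reward is 1, for playing $w_H$ in $g_H$.

First run the algorithm with this reward removed. Let $N_h$ count the visits to $g_h$, and let $N_{H+1}$ count the plays of $w_H$ in $g_H$. By locality, the whole history of layers $1,\dots,h$ is a function of the random bits and $w_1,\dots,w_{h-1}$. It is therefore independent of $w_h$, so $\mathbb EN_{h+1}=\mathbb EN_h/A$. Hence $\mathbb EN_{H+1}=T/A^H$.

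The true run agrees with this run until its first reward. Markov's inequality proves the claim on average over $w$, and so for some $w$. ∎

**Proposition 4.4.** Let arm 1 pay a Bernoulli reward with mean $3/4$, and let arm 2 pay $1/2$. Always $Q_t(2)\ge\min\{1,1/2+\alpha\zeta\}>\alpha\zeta$. After arm 1 pays zero, its soft value is $\alpha\zeta$, so arm 2 is played next.

The expected number $n$ of plays of arm 2 therefore satisfies $n\ge(T-n-1)/4$. Thus $n\ge(T-1)/5$, and each such play loses $1/4$ in expectation. ∎

## REFERENCES

[1] Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

[2] Alekh Agarwal, Mikael Henaff, Sham Kakade, and Wen Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. In *NeurIPS*, 2020.

[3] Qi Cai, Zhuoran Yang, Chi Jin, and Zhaoran Wang. Provably efficient exploration in policy optimization. In *ICML*, 2020.

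[4] Omar Darwiche Domingues, Pierre Ménard, Emilie Kaufmann, and Michal Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *ALT*, 2021.

[5] Tuomas Haarnoja, Aurick Zhou, Pieter Abbeel, and Sergey Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. In *ICML*, 2018.

[6] Mark Herbster and Manfred Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[7] Chi Jin, Zeyuan Allen-Zhu, Sébastien Bubeck, and Michael Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

[8] Chi Jin, Tiancheng Jin, Haipeng Luo, Suvrit Sra, and Tiancheng Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. In *ICML*, 2020.

[9] Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[10] Haipeng Luo, Chen-Yu Wei, and Chung-Wei Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In *NeurIPS*, 2021.

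[11] Gergely Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

[12] Gergely Neu and Gábor Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17, 2016.

[13] Soichiro Nishimori, Paavo Parmas, Sotetsu Koyamada, Tadashi Kozuno, Toshinori Kitamura, Shin Ishii, and Yutaka Matsuo. Emergence of exploration in policy gradient reinforcement learning via retrying. *arXiv:2606.00151*, 2026.

[14] Brendan O'Donoghue, Ian Osband, and Catalin Ionescu. Making sense of reinforcement learning and probabilistic inference. In *ICLR*, 2020.

[15] Jon Schneider and Julian Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. In *NeurIPS*, 2023.

[16] John Schulman, Sergey Levine, Pieter Abbeel, Michael Jordan, and Philipp Moritz. Trust region policy optimization. In *ICML*, 2015.

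[17] John Schulman, Filip Wolski, Prafulla Dhariwal, Alec Radford, and Oleg Klimov. Proximal policy optimization algorithms. *arXiv:1707.06347*, 2017.

[18] Lior Shani, Yonathan Efroni, Aviv Rosenberg, and Shie Mannor. Optimistic policy optimization with bandit feedback. In *ICML*, 2020.

[19] Aleksandrs Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15, 2014.

[20] Richard Sutton. Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. In *ICML*, 1990.

[21] Daniil Tiapkin, Evgenii Chzhen, and Gilles Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. In *AISTATS*, 2025.

[22] Steven Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. In *AAAI*, 1991.

[23] Luobao Zou, Zhiwei Zhuang, Yin Cheng, Xuechun Wang, and Weidong Zhang. Separated trust regions policy optimization method. In *KDD*, 2019.
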